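# Semi-smooth Newton solution of Cahn-Hilliard variational inequalities with arbitrary implicit time steps and generic data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semi-smooth Newton method for the implicitly discretized, Moreau-Yosida regularized Cahn-Hilliard variational inequality. The setting is function space, on smooth domains and boxes of dimension at most three. Local superlinear convergence is known under the time step restriction $\tau<4\gamma\varepsilon^3$. We remove this restriction for generic data. For every $\tau>0$, every fixed penalty parameter $c<\varepsilon$ and almost every initial state, the method converges locally Q-quadratically at every solution of every time step. For a single step and almost every datum, we also obtain a convergence region that is uniform as $c\to0$: the undamped iteration converges superlinearly whenever the initial $L^2$-residual is below a threshold independent of $c$. The proof uses a linear functional that decreases along the Newton iterates, although the problem may be non-convex and has no maximum principle.

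## 1. Introduction

The Cahn-Hilliard equation describes how a binary mixture separates into two phases. With the double obstacle potential [4], the order parameter is confined to $[-1,1]$, and each time step is a variational inequality. Hintermüller, Hinze and Tber [10] penalize the constraint with a parameter $c>0$ and apply a semi-smooth Newton (SSN) method to a semi-implicit discretization. Bosch, Stoll and Benner [5] treat the fully implicit discretization. Their convergence result [5, Lemma 8] says that the SSN method converges superlinearly in $H^1\times H^1$ if

- the time step satisfies $\tau<4\gamma\varepsilon^3$, and
- the starting point lies in a neighbourhood of the solution, which may depend on $c$.

Both conditions are restrictive, since the interface parameter $\varepsilon$ is small and $c$ is sent to zero. The first makes the time step a convex problem. It cannot be dropped for all data (Remark 2).

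We show that the obstruction is confined to a negligible set of data, in the sense of Definition 1. The scheme and the iteration remain those of [5]. For arbitrary $\gamma,\varepsilon,\tau>0$, on a smooth domain or a box of dimension at most three, we prove two results.

1. Fix $0<c<\varepsilon$. For almost every initial state, the SSN method converges locally **Q-quadratically** at every solution of every time step (Theorem 5).
2. For almost every datum of one time step there are $\delta,c_0>0$ such that, **for all $c\le c_0$**, the undamped method converges superlinearly from every point with $L^2$-residual at most $\delta$. The residual may be taken for any penalty parameter between $c$ and $c_0$ (Theorem 10).

Nothing is assumed about the shape of the interface or the regularity of the free boundary, and the solutions may be saddle points. The constants depend on the datum. We do not claim an iteration count that is uniform in $c$.

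Section 2 fixes the setting. Sections 3 and 4 establish generic properties of the time-discrete problem and of its regularization. The two convergence theorems are proved in Sections 5 and 6. Section 7 compares them with other work, and Section 8 concludes.

## 2. Cahn-Hilliard model

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain with $C^\infty$ boundary or a rectangular box. The model is
$$\partial_tu=\Delta w,\qquad w=-\gamma\varepsilon\Delta u-\tfrac1\varepsilon u+\lambda,\qquad \lambda\in\partial I_{[-1,1]}(u),$$
with homogeneous Neumann conditions for $u$ and $w$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\bar v$ for the mean of $v$. Let $H=H^1(\Omega)$ and $\mathcal K=\{v\in H:|v|\le1\}$. The mean-free subspaces are $H_0$ and $L^p_0$. The operator $\mathcal N$ maps $v$ to the mean-free solution of the Neumann problem $-\Delta z=v-\bar v$. Let $e_1,e_2,\dots$ be the non-constant Neumann eigenfunctions, with eigenvalues $\nu_1\le\nu_2\le\dots$, and put $X_k=\operatorname{span}\{e_1,\dots,e_k\}$.

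We use three standard elliptic facts. For a box they follow by reflection.

- **(E1)** The Neumann problem has $W^{2,p}$ regularity for $2\le p<\infty$. Moreover $H^2\subset C(\bar\Omega)$ and $W^{2,6}\subset C^1(\bar\Omega)$.
- **(E2)** The $e_j$ are smooth on $\bar\Omega$. Together with the constants they span a dense subspace of $C(\bar\Omega)$.
- **(E3)** Let $v_j\ge0$ be weak Neumann subsolutions of $-\Delta v_j\le h_j$ on a relatively open set $O\subset\bar\Omega$, with $h_j$ bounded in $L^2$ and $v_j\to0$ in $L^2(O)$. Then $v_j\to0$ uniformly on compact subsets of $O$.

Fact (E3) follows from the local bound $\sup_{B_{\rho/2}}v\le C(\rho^{-d/2}\|v\|_{L^2(B_\rho)}+\rho^{2-d/2}\|h\|)$.

The data belong to $\mathcal D=\{f\in L^2:|\bar f|<1\}$.

**Definition 1.** A *random perturbation* is a series $\varphi=\sum_j\zeta_je_j$ that converges almost surely in $L^2$, where the $\zeta_j$ are independent and have Lebesgue densities. A subset of $\mathcal D$ is *negligible* if, for every $f\in\mathcal D$ and every random perturbation, $f+\varphi$ almost surely avoids it. "Almost every" means outside a negligible set.

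These perturbations preserve mass, and they can be smooth and arbitrarily small. Applying the definition to $(1-t)f+t\bar f$ shows that the complement of a negligible set is uniformly dense among the states with $|f|\le1$ and given mass.

Countable unions of negligible sets are negligible. By Fubini's theorem, a measurable set is negligible if it meets every translate of a fixed nontrivial subspace of some $X_k$ in a Lebesgue null set. The exceptional sets below are projections of Borel sets and hence universally measurable. When proving negligibility we may fix the mass $m=\bar f$.

## 3. Time-discrete Cahn-Hilliard system

Given the previous state $f\in\mathcal D$, an implicit step asks for $(u,w)\in\mathcal K\times H$ with
$$\begin{aligned}(u,v)+\tau(\nabla w,\nabla v)&=(f,v)&&\forall v\in H,\\ \gamma\varepsilon(\nabla u,\nabla(v-u))&\ge(w+\tfrac1\varepsilon u,v-u)&&\forall v\in\mathcal K.\end{aligned}\tag{1}$$
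The first equation means that $\bar u=\bar f$ and $w=\tau^{-1}\mathcal N(f-u)+\omega$ with $\omega\in\mathbb R$. We therefore identify $(u,w)$ with $x=(u,\omega)$. Set
$$a(y,v)=\gamma\varepsilon(\nabla y,\nabla v)+(y,v),\qquad K=(1+\tfrac1\varepsilon)I-\tfrac1\tau\mathcal N,$$
$$b(y,v)=a(y,v)-(Ky,v),\qquad \ell_f=\tfrac1\tau\mathcal Nf.$$
The operator $K$ is symmetric and bounded on $L^1$, $L^2$ and $L^\infty$.

By the usual regularity for obstacle problems (cf. [4]), a solution has $u\in H^2$ and a multiplier $\lambda\in L^2$ with
$$b(u,v)+(\lambda,v)=(\ell_f+\omega,v)\quad\forall v\in H,\qquad \lambda u=|\lambda|.\tag{2}$$
We attach two closed subspaces of $H$ to it:
$$V_{\rm in}=\overline{\{y\in H:|y|\le t(1-|u|)\text{ for some }t>0\}},\qquad V_{\rm out}=\{y\in H:\lambda y=0\text{ a.e.}\}.$$
Clearly $V_{\rm in}\subset V_{\rm out}$. The function $1-|u|\in V_{\rm in}$ has positive mean, because $u$ is continuous and $|\bar u|<1$.

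**Definition 2.** A solution of (1) is *regular* if

- **(R1)** $V_{\rm in}=V_{\rm out}=:V$, and
- **(R2)** the form $b$ has trivial kernel on $V\cap H_0$.

A datum is regular if all its solutions are regular.

**Remark 1.** Condition (R1) is a weak form of strict complementarity. Condition (R2) is automatic for $\tau<4\gamma\varepsilon^3$, since then $\gamma\varepsilon\nu+(\tau\nu)^{-1}>1/\varepsilon$ for all $\nu>0$.

Only finitely many modes can destroy convexity. Choose $k_0\ge1$ with $\gamma\varepsilon^2\nu_j\ge2$ for $j>k_0$, and let $P$ be the $L^2$ projection onto $X_{k_0}$. Then
$$\tilde b(y,v)=b(y,v)+\tfrac1\varepsilon(Py,v)$$
is coercive on $H_0$.

We shall use the following consequence of Rademacher's theorem and the area formula [8]. A Lipschitz map $\mathbb R^k\to\mathbb R^k$ sends null sets to null sets, and it sends the set where its derivative is undefined or singular to a null set. The link between differentiability and (R1) in the next proof goes back to Mignot [13]; see also [17].

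**Proposition 1.** *For all $\gamma,\varepsilon,\tau>0$, almost every $f\in\mathcal D$ is regular.*

*Proof.* For $g\in L^2_0$, let $S(g)$ minimize $\frac12\tilde b(v,v)-(g,v)$ over $\{v\in\mathcal K:\bar v=m\}$. The map $S:L^2_0\to H$ is Lipschitz. Every solution of (1) has the form $u=S(g)$ with
$$\Psi(g):=g-\tfrac1\varepsilon PS(g)=\ell_f.$$

For $k\ge k_0$, the map $\Psi$ sends each translate of $X_k$ into itself. Let $B_k$ be the set of $g$ at which $S|_{g+X_k}$ is not differentiable or $\Psi|_{g+X_k}$ has a singular derivative. Rademacher's theorem also holds for maps with values in a Hilbert space. Hence $\Psi(B_k)$ is null in every translate of $X_k$. Since $\mathcal N$ is an automorphism of $X_k$, almost every $f$ satisfies $\ell_f\notin\bigcup_k\Psi(B_k)$.

Take such an $f$ and a solution $u=S(g)$. For $h\in\bigcup_kX_k$ put $u_t=S(g+th)$ and $z_t=(u_t-u)/t$. The two-sided limit $z=\lim_{t\to0}z_t$ exists in $H_0$.

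For $t>0$, the pointwise median of $z_t$, $z_{-t}$ and $0$ has modulus at most $(1-|u|)/t$. It converges to $z$ in $H$, so $z\in V_{\rm in}$.

Let $\mathcal C$ be the cone of all $v\in V_{\rm out}\cap H_0$ with $u+tv\in\mathcal K$ for small $t>0$. Test the inequality for $u_t$ with $u+tv$ and subtract (2). This gives
$$t^2\big[\tilde b(z_t,v-z_t)-(h,v-z_t)\big]\ge(\lambda,u-u_t)\ge0.$$
Letting $t\to0$ and then scaling $v$, we find $\tilde b(z,v)\ge(h,v)$ on $\mathcal C$. Replacing $h$ by $-h$ gives equality.

The span of $\mathcal C$ is dense in $V_{\rm out}\cap H_0$. Indeed, a bounded nonnegative $v\in V_{\rm out}$ is the difference of the feasible directions $v(1-u)/2$ and $-v(1+u)/2$. Their means can be removed with multiples of $1-|u|$, which is feasible with either sign. Consequently
$$\tilde b(z,v)=(h,v)\qquad\forall v\in V_{\rm out}\cap H_0.\tag{3}$$
Since $h$ ranges over a dense subspace of $L^2_0$, the solutions $z$ of (3) are dense in $V_{\rm out}\cap H_0$. All of them lie in $V_{\rm in}$. Adding multiples of $1-|u|$ proves (R1).

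Finally, let $v$ be in the kernel of $b$ on $V\cap H_0$, and take $h=Pv/\varepsilon$. Then (3) gives $z=v$, so $\Psi'(g)h=0$. As $g\notin B_{k_0}$, we get $h=0$ and hence $v=0$. ∎

## 4. Moreau-Yosida regularized problem

Let $\lambda_c(u)=c^{-1}(\max(0,u-1)+\min(0,u+1))$. The regularized step is $F_c(u,w;f)=0$, where
$$\begin{aligned}\langle F_c^{(1)},v\rangle&=\tau(\nabla w,\nabla v)+(u-f,v),\\ \langle F_c^{(2)},v\rangle&=\gamma\varepsilon(\nabla u,\nabla v)+(\lambda_c(u)-w-\tfrac1\varepsilon u,v).\end{aligned}$$
Its solutions are the critical points of
$$J_c(u)=\tfrac12b(u,u)-(\ell_f,u)+\tfrac1{2c}\|(|u|-1)_+\|^2\qquad\text{on }\{\bar u=\bar f\}.$$
For $c<\varepsilon$ this functional is coercive, so a solution exists for every $\tau$.

**Lemma 2.** *Let $c_j\to0$, let $f_j\to f\in\mathcal D$ in $L^2$, and let $F_{c_j}(u_j,w_j;f_j)\to0$ in $L^2\times L^2$. Along a subsequence, $u_j\to u$ in $H\cap C(\bar\Omega)$, $w_j\to w$ in $H$, and $\lambda_{c_j}(u_j)\rightharpoonup\lambda$ in $L^2$. Here $(u,w)$ solves (1) with multiplier $\lambda$.*

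*Proof.* Absorb the first residual into $f_j$ and write $\lambda_j=\lambda_{c_j}(u_j)$. Testing the second equation with $u_j-\bar u_j$ yields
$$\gamma\varepsilon\|\nabla u_j\|^2+\tfrac1{c_j}\|(|u_j|-1)_+\|^2+(1-|\bar f_j|)\|\lambda_j\|_1\le C+C\|(|u_j|-1)_+\|^2.$$
Thus $u_j$ is bounded in $H$ and $\lambda_j$ in $L^1$. Testing with $1$ bounds $\bar w_j$, and testing with $\lambda_j$ then bounds $\lambda_j$ in $L^2$. By (E1), $u_j$ and $w_j$ are bounded in $H^2$, which gives the stated convergence. The limit satisfies $|u|\le1$, and the inequality $(\lambda_j,v-u_j)\le0$ for $v\in\mathcal K$ passes to the limit. ∎

Let $\chi(u)$ be the characteristic function of $\{|u|>1\}$. We call a solution of $F_c=0$ *transversal* if $\nabla u\ne0$ on $\{x\in\bar\Omega:|u(x)|=1\}$. We call it *nondegenerate* if, in addition, the form $b+c^{-1}(\chi(u)\,\cdot,\cdot)$ has trivial kernel on $H_0$.

After the first step, the datum is produced by the scheme and cannot be varied freely. The next lemma is designed for this situation. It adapts the transversality method of [18, 20] to a Lipschitz nonlinearity.

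**Lemma 3.** *Fix $c>0$. Let $O$ be open in $\{f\in L^2:\bar f=m\}$, and let $\ell:O\to L^\infty_0$ be a $C^1$ map whose derivative at each point has range dense in $L^6_0$. Then, for almost every $f\in O$, all solutions of the regularized problem with $\ell(f)$ in place of $\ell_f$ are nondegenerate.*

*Proof.* Let $S_c(g)$ minimize $\frac12\tilde b(v,v)-(g,v)+\frac1{2c}\|(|v|-1)_+\|^2$ on $\{\bar v=m\}$. For measurable $0\le\chi\le1$, let $Y_\chi$ be the solution operator of $\tilde b+c^{-1}(\chi\,\cdot,\cdot)$ on $H_0$. By (E1), $Y_\chi:L^p\to W^{2,p}$ is bounded uniformly in $\chi$. Taking difference quotients of $\lambda_c$ shows that
$$S_c(g+h)-S_c(g)=Y_\chi h\quad\text{for some }0\le\chi\le1.\tag{4}$$
If $u=S_c(g)$ is transversal, then $\{|u|=1\}$ is a null set. In that case $S_c:L^6_0\to H$ is differentiable at $g$ with derivative $Y_{\chi(u)}$.

*Step 1: control of values and gradients.* Let $\Sigma$ be $\Omega$, the smooth boundary, or an open face, open edge or corner of the box. Let $d'$ be its dimension. For $x\in\Sigma$ put $j_xy=(y(x),\nabla_\Sigma y(x))\in\mathbb R^{d'+1}$, using a local frame.

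Fix $x_0\in\Sigma$. Take narrow bump functions multiplied by $1$ or by a coordinate of $\Sigma$, chosen even in the normal variables, and subtract their means. This gives smooth mean-free functions $y_0,\dots,y_{d'}$ satisfying the Neumann condition. They are arbitrarily small in $L^6$, and the vectors $j_{x_0}y_i$ are arbitrarily close to the standard basis.

By (E2), choose $h_i$ in some $X_k$, $k\ge k_0$, close in $L^6$ to the function representing $\tilde b(y_i,\cdot)$. Then
$$Y_\chi h_i-y_i=Y_\chi\big(h_i-\tilde b(y_i,\cdot)-c^{-1}\chi y_i\big)$$
is small in $C^1$, uniformly in $\chi$. Hence $W=\operatorname{span}\{h_i\}$ has dimension $d'+1$. Moreover, there are $\kappa>0$ and a neighbourhood $\Sigma_0$ of $x_0$ in $\Sigma$ such that
$$|j_xY_\chi h|\ge2\kappa\|h\|_6\qquad(x\in\Sigma_0,\ h\in W,\ 0\le\chi\le1).\tag{5}$$
Countably many such sets $\Sigma_0$ cover $\bar\Omega$. It therefore suffices to treat one of them, and to work near one point $f_0\in O$.

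*Step 2: parametrization of all solutions.* By the dense range assumption there is a linear injection $Q$ from $X_k$ into some $X_{k'}$ such that $\ell'(f_0)Q$ is as close as we like to the inclusion $X_k\subset L^6$. For $f$ near $f_0$ and $p$ in a fixed small ball of $X_k$ we have
$$\ell(f+Qp)=\ell(f)+p+r(p),$$
where $r$ is $C^1$ and has an arbitrarily small Lipschitz constant in $L^6$. Extend $r$ to $X_k$ by retracting onto the ball.

By the contraction principle, the equation
$$p=\xi-\tfrac1\varepsilon PS_c(\ell(f)+\xi+r(p))\tag{6}$$
defines a Lipschitz map $p=\alpha(\xi)$ on $X_k$. Its Lipschitz constant stays bounded as that of $r$ tends to zero. Put $u(\xi)=S_c(\ell(f)+\xi+r(\alpha(\xi)))$. Any solution $u$ belonging to $f+Qp$ satisfies $p=\alpha(\xi)$ and $u=u(\xi)$ for $\xi=p+Pu/\varepsilon$.

*Step 3: transversality.* If the Lipschitz constant of $r$ is small enough, (4) and (5) give
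$$|j_xu(\xi)-j_xu(\xi')|\ge\kappa\|\xi-\xi'\|_6\qquad(x\in\Sigma_0,\ \xi-\xi'\in W).$$
For bounded $\xi$, the functions $u(\xi)$ are bounded in $C^{1,7/8}$ by (E1). Therefore $j_xu(\xi)=j_{x'}u(\xi')=(1,0)$ implies $\|\xi-\xi'\|_6\le C|x-x'|^{7/8}$.

In each translate of $W$, the points $\xi$ for which this value is attained thus form a set of Hausdorff dimension at most $8d'/7<d'+1$. The same applies to $(-1,0)$. These points form a null set in $X_k$, and so do their images under $\alpha$.

*Step 4: the kernel.* Suppose $u(\xi)$ is transversal and has a kernel element $v\neq0$. Then $h=Pv/\varepsilon$ satisfies $Y_\chi h=v$ for $\chi=\chi(u(\xi))$, so $h\neq0$. If $\alpha$ is differentiable at $\xi$, then (6) gives
$$\alpha'(\xi)h=-\tfrac1\varepsilon PY_\chi\, r'(p)\,\alpha'(\xi)h.$$
Since $r'$ is small, $\alpha'(\xi)h=0$. The corresponding values $p$ therefore form a null set as well.

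Near $f_0$, the exceptional data are thus null in every translate of $QX_k$. ∎

**Proposition 4.** *Let $\gamma,\varepsilon,\tau>0$ and $0<c<\varepsilon$. For almost every $u^{(0)}\in\mathcal D$, every sequence satisfying*
$$F_c(u^{(n)},w^{(n)};u^{(n-1)})=0,\qquad n=1,2,\dots,\tag{7}$$
*consists of nondegenerate solutions.*

*Proof.* Transversality is an open condition in $W^{2,6}$, and $\lambda_c:W^{2,6}\to L^6$ is $C^1$ near a transversal function. By the implicit function theorem, the solutions near a nondegenerate one form a $C^1$ branch $f\mapsto u$ of nondegenerate solutions. On $L^2_0$, the derivative of this branch is the product of $\tau^{-1}\mathcal N$ and the solution operator of $b+c^{-1}(\chi(u)\,\cdot,\cdot)$. Both factors are self-adjoint and injective, so the product has dense range.

By separability, the trajectories whose first $n-1$ steps are nondegenerate are covered by countably many $C^1$ branches $u^{(n-1)}=U(u^{(0)})$. Their derivatives have dense range in $L^2_0$. For $n=1$, take $U$ to be the identity.

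Lemma 3 applies to each map $\ell=\tau^{-1}\mathcal NU$. Hence the initial states for which nondegeneracy first fails at step $n$, along some trajectory, form a negligible set. Now take the union over $n$. ∎

## 5. Semi-smooth Newton method

Let $G_c(u)$ be the operator obtained by linearizing $F_c$ with $c^{-1}\chi(u)$ as the derivative of $\lambda_c$. The SSN iteration is
$$(u^{k+1},w^{k+1})=(u^k,w^k)-G_c(u^k)^{-1}F_c(u^k,w^k;f).\tag{8}$$
By [5, Lemma 6], $G_c$ is a Newton derivative. Explicitly, for fixed $c$ and $u$, the remainder
$$\varrho(e)=\lambda_c(u+e)-\lambda_c(u)-c^{-1}\chi(u+e)e$$
satisfies
$$\|\varrho(e)\|_{H^*}=o(\|e\|_H).\tag{9}$$
If $(u,w)$ is a solution, the error after a step of (8) is $-G_c(u^k)^{-1}(0,\varrho(u^k-u))$.

**Theorem 5.** *Let $\gamma,\varepsilon,\tau>0$ and $0<c<\varepsilon$. For almost every $u^{(0)}\in\mathcal D$, the following holds for every trajectory (7) and every $n\ge1$. If (8), with $f=u^{(n-1)}$, is started sufficiently close to $(u,w)=(u^{(n)},w^{(n)})$ in $H\times H$, then it is well defined and converges to $(u,w)$, with*
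$$\|(u^{k+1}-u,w^{k+1}-w)\|_{H\times H}\le C\|u^k-u\|_H^2.$$
*The neighbourhood and $C$ depend on the solution and on the parameters.*

*Proof.* By Proposition 4 we may assume that $u$ is nondegenerate. Then $G_c(u)$ is injective. It is a compact perturbation of an isomorphism and hence invertible. Since $\{|u|=1\}$ is null, $\chi(u+e)\to\chi(u)$ in $L^3$ as $e\to0$ in $H$. Thus $G_c(u+e)\to G_c(u)$ in operator norm, and the inverses are bounded near $u$.

It remains to show that $\|\varrho(e)\|_{H^*}\le C\|e\|_H^2$. Pointwise,
$$|\varrho(e)|\le c^{-1}|e|\,\mathbf 1_{\{||u|-1|\le|e|\}}.$$
Let $v\in H$. Extend $u$ in $C^1$, and $e,v$ in $H^1$, beyond $\bar\Omega$. By transversality, finitely many $C^1$ coordinate boxes $(x',z)$ with $z=|u|-1$ cover $\{|u|=1\}$. In each box,
$$\int|e||v|\mathbf 1_{\{|z|\le|e|\}}\le C\int\big(\sup_z|e|\big)^2\sup_z|v|\,dx'\le C\|e\|_H^2\|v\|_H.$$
The last step uses Hölder's inequality and
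$$\int\sup_z|e|^4\,dx'\le C\int\big(|e|^4+|e|^3|\partial_ze|\big)\le C\|e\|_H^4.$$
Outside the boxes, $||u|-1|$ has a positive lower bound. There $|\varrho(e)|\le Ce^2$, and $H\subset L^3$ finishes the estimate. ∎

**Remark 2.** Some data must be excluded. Suppose $\gamma\varepsilon^2\nu_j<1$, and take $f=0$ and
$$\tau=\frac{\varepsilon}{\nu_j(1-\gamma\varepsilon^2\nu_j)}.$$
Then all small multiples of $e_j$ solve both the constrained and the regularized problem, and $G_c(0)$ is singular. If $\gamma\varepsilon^2\nu_j=\frac12$, this happens already at $\tau=4\gamma\varepsilon^3$.

## 6. Convergence uniform in the penalty parameter

Up to Theorem 10, we fix a regular solution $x^*=(u^*,\omega^*)$ of (1), with datum $f$, multiplier $\lambda^*$ and space $V$. Constants may depend on these, but not on $c$. For $x=(y,\omega)$ we write $|x|_1=\|y\|_1+|\omega|$.

### 6.1. The Newton systems

For a characteristic function $\chi$, define $R=R_{\chi,c}:H^*\to H$ by
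$$a(Rh,v)+c^{-1}(\chi Rh,v)=\langle h,v\rangle\qquad\forall v\in H.$$
These operators are symmetric, positivity preserving and uniformly bounded. Comparison with $\chi=0$ gives
$$0\le R1\le1,\qquad\|Rh\|_\infty\le C\|h\|.\tag{10}$$
Let $R_*$ be the solution operator of $a$ on $V$, and put
$$D(\chi,c)=\|R_{\chi,c}-R_*\|_{\mathcal L(L^2)}.$$
The next lemma is a form of Mosco convergence [14].

**Lemma 6.** *Let $u_j\to u^*$ in $H$, $\chi_j=\chi(u_j)$ and $c_j>0$. Suppose that*
$$y_j\rightharpoonup y\text{ in }H,\quad \sup_j c_j^{-1}\|\chi_jy_j\|^2<\infty\quad\Longrightarrow\quad\lambda^*y=0,\tag{11}$$
*also along subsequences. Then $D(\chi_j,c_j)\to0$.*

*Proof.* Let $h_j\rightharpoonup h$ in $L^2$ and $y_j=R_{\chi_j,c_j}h_j$. By (11), every weak accumulation point $y$ lies in $V_{\rm out}=V$.

Let $v\in H$ satisfy $|v|\le t(1-|u^*|)$. Its truncations at $\pm t(1-|u_j|)_+$ vanish where $\chi_j=1$ and converge to $v$ in $H$. Testing with them gives $a(y,v)=(h,v)$. Such $v$ are dense in $V_{\rm in}=V$, so $y=R_*h$.

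By compactness, $(R_{\chi_j,c_j}-R_*)h_j\to0$ in $L^2$. This implies convergence in norm. ∎

After elimination of the chemical potential, a Newton system has the form
$$b(y,v)+c^{-1}(\chi y,v)=\langle h+\omega,v\rangle\quad\forall v\in H,\qquad (y,1)=s.\tag{12}$$
Equivalently, $y-R(Ky+\omega)=Rh$ and $(y,1)=s$.

With $R_*$ in place of $R$, the left-hand sides define a compact perturbation of the identity on $L^2\times\mathbb R$. It is injective, by (R2) and because $V$ contains a function with nonzero mean. Hence there is $\delta_0>0$ such that, for $D(\chi,c)\le\delta_0$, system (12) is uniquely solvable and
$$\|y\|+|\omega|\le C(\|Rh\|+|s|),\qquad\|y\|_H\le C(\|h\|_{H^*}+|s|).\tag{13}$$
In particular, $\|G_c(u)^{-1}\|\le C$ whenever $D(\chi(u),c)\le\delta_0$.

### 6.2. A monotone linear functional

Using (E2), fix a smooth function $\theta$ with
$$\partial_n\theta=0,\qquad|\theta|\le1,\qquad\theta=\pm1\text{ on }\{\pm u^*\ge\tfrac12\}.$$
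For $0<\eta<\frac12$, to be chosen in the next proof, set $E=\{x\in\bar\Omega:|u^*(x)|>1-\eta\}$. Take a smooth $\psi$ with $\partial_n\psi=0$ and $\|\psi-u^*\|_\infty\le\eta/8$. By Sard's theorem there is $s_*\in(1-\frac\eta2,1-\frac{3\eta}8)$ such that $\nabla\psi\ne0$ on $\{|\psi|=s_*\}$. Put
$$Z_\pm=\{\pm\psi>s_*\},\qquad Z=Z_+\cup Z_-.$$
Then $\bar Z\subset E$ and $\theta=\pm1$ on $Z_\pm$. Outside $Z_\pm$ we have $\pm u^*\le1-\eta/4$.

The following lemma replaces the maximum principle.

**Lemma 7.** *One can choose $\eta$, a number $\delta_1\in(0,\delta_0]$ and a bounded linear functional $L$ on $L^1\times\mathbb R$ with the following property. Suppose that $\chi$ vanishes outside $Z$, that $D(\chi,c)\le\delta_1$, and that $h\in L^2$ satisfies $\theta h=|h|$. Then the solution of (12) with $s=0$ satisfies*
$$|(y,\omega)|_1\le C\,L(y,\omega).\tag{14}$$

*Proof.* *Step 1: an $L^1$ estimate.* Let $(z,\omega')$ solve (12) with data $\operatorname{sign}y$ and $-\operatorname{sign}\omega$. By (13) and (10), the function $Kz+\omega'+\operatorname{sign}y$ is uniformly bounded. Hence $|z|\le C\,R1$. By the symmetry of (12),
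$$|(y,\omega)|_1=(h,z)\le C(|h|,R1).\tag{15}$$

*Step 2: a weight.* For $M>0$ put $\mu=1+M\mathbf 1_E$, $T=R\mu$ and $T_*=R_*\mu$. Suppose for the moment that $T\le2$. Since $|y|\le R|Ky+\omega+h|$, we have $(\mu,|y|)\le(T,|Ky+\omega+h|)$. Together with (15) and $R1\le T$, this gives
$$(\mu,|y|)+|\omega|\le C_1(|h|,T),\tag{16}$$
where $C_1$ is independent of $M$ and $\eta$. Fix $M=4C_1\|K\|_{\mathcal L(L^\infty)}$.

We now arrange that $T\le2$. Let $A_*=\{|u^*|=1\}$. By (10), we can fix $\eta$ so small that $M\,R\mathbf 1_{E\setminus A_*}\le\frac12$ for all $\chi$ and $c$.

Functions in $V$ vanish on $A_*$, so $R_*\mathbf 1_{A_*}=0$. Thus $v=R\mathbf 1_{A_*}\ge0$ satisfies $\|v\|\le CD(\chi,c)$ and $-\gamma\varepsilon\Delta v\le1$. By (E3), $Mv\le\frac12$ if $\delta_1$ is small. Hence $0\le T\le2$.

Also $0\le T_*\le2$. Indeed, $T_*$ is a limit of such functions, by Lemma 6 with $u_j=(1+1/j)u^*$ and $c_j\to0$.

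*Step 3: the functional.* Test (12) with $\theta T$ and use the equation for $T$. The terms containing $c^{-1}$ cancel, and we obtain
$$(|h|,T)=(\phi_T,y)-\omega(\theta,T),\tag{17}$$
where
$$\phi_T=\theta\mu-\gamma\varepsilon(2\nabla\theta\cdot\nabla T+T\Delta\theta)-K(\theta T).$$
Define
$$L(y,\omega)=(\phi_{T_*},y)-\omega(\theta,T_*).$$
This functional does not depend on $\chi$ or $c$.

On $E$, the function $\theta$ is locally constant, so
$$|\phi_T-\phi_{T_*}|\le2\|K\|_{\mathcal L(L^\infty)}\le\frac{\mu}{2C_1}.$$
Outside $\bar Z$, the difference $T-T_*$ solves the homogeneous equation for $a$, with the Neumann condition on $\partial\Omega$. Local elliptic estimates bound its $C^1(\bar\Omega\setminus E)$ norm by $CD(\chi,c)$. Moreover, $\|\mathcal N(\theta(T-T_*))\|_\infty\le CD(\chi,c)$. After decreasing $\delta_1$ we therefore have
$$|\phi_T-\phi_{T_*}|\le\frac\mu{2C_1}\ \text{ in }\Omega,\qquad|(\theta,T-T_*)|\le\frac1{2C_1}.$$
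The local estimates also show that $\phi_{T_*}\in L^\infty$, so $L$ is bounded.

Now (16) and (17) yield
$$L(y,\omega)\ge\tfrac12(|h|,T)\ge\frac1{2C_1}|(y,\omega)|_1.\qquad∎$$

### 6.3. Admissible iterates

We call $u\in H$ *admissible* for $c$ if
$$\{\pm u>1\}\subset Z_\pm\qquad\text{and}\qquad D(\chi(u),c)\le\delta_1.$$
For a datum $f'$, the Newton successor $x^+=(u^+,\omega^+)$ of an admissible $u$ is well defined. It solves
$$b(u^+,v)+c^{-1}(\chi(u)(u^+-\theta),v)=(\ell_{f'}+\omega^+,v)\quad\forall v\in H,\qquad (u^+-f',1)=0.\tag{18}$$

**Lemma 8.** *There is $\delta_2>0$ with the following property. If $c\le\delta_2$, $\|f'-f\|\le\delta_2$, $u$ is admissible and $|x^+-x^*|_1\le\delta_2$, then $u^+$ is admissible.*

*Proof.* Consider a sequence of such situations with $c\to0$, $f'\to f$ and $|x^+-x^*|_1\to0$. We suppress its index and show that $u^+$ is eventually admissible. Write $\chi=\chi(u)$ and $\lambda^+=c^{-1}\chi(u^+-\theta)$.

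*Step 1: strong convergence.* Testing (18) with $u^+-\theta$ gives
$$a(u^+,u^+)+c^{-1}\|\chi(u^+-\theta)\|^2=a(u^+,\theta)+(Ku^++\ell_{f'}+\omega^+,u^+-\theta).$$
Since $u^+$ is bounded in $L^1$, Ehrling's inequality bounds it in $H$. Hence $u^+\rightharpoonup u^*$. By (2) and $(\lambda^*,u^*-\theta)=0$, the right-hand side tends to $a(u^*,u^*)$. It follows that
$$u^+\to u^*\text{ in }H,\qquad c^{-1}\|\chi(u^+-\theta)\|^2\to0,\qquad\lambda^+\to\lambda^*\text{ in }H^*.\tag{19}$$

*Step 2: convergence of the operators.* Let $y\rightharpoonup y_\infty$ in $H$, with $c^{-1}\|\chi(u^+)y\|^2$ bounded. Since $\theta\lambda^+\le0$ where $|u^+|\le1$,
$$(\lambda^+,\theta|y|)\le c^{-1}\|\chi(u^+-\theta)\|\,\|\chi(u^+)y\|\to0.$$
By (19), the left-hand side tends to $(|\lambda^*|,|y_\infty|)$. Thus (11) holds, and Lemma 6 gives $D(\chi(u^+),c)\to0$.

*Step 3: location of the new active set.* We have
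$$-\gamma\varepsilon\Delta u^++\lambda^+=g:=w^++u^+/\varepsilon,$$
with $g$ bounded in $L^2$. Since $\lambda^+\ge0$ on $\{u^+>1\}$, fact (E3) applies to $(u^+-1)_+$. The same argument works at the lower obstacle. Hence $\|u^+\|_\infty\le1+o(1)$, and $\|g\|_\infty\le C$.

On $\{\psi<s_*\}$ we have $\lambda^+\ge0$ wherever $u^+>1-\eta/4$. Applying (E3) to $(u^+-1+\eta/4)_+$ there gives, for each fixed $s_0>0$,
$$u^+\le1-\eta/4+o(1)\quad\text{on }\{\psi\le s_*-s_0\}.$$

In the strip $\{|\psi-s_*|<s_0\}$ we use the barrier
$$B=1+(\psi-s_*)-\Lambda(\psi-s_*)^2.$$
Choose first $\Lambda$ large and then $s_0\le\min\{1/(2\Lambda),\eta/16\}$ small. Because $s_*$ is a regular value, we can achieve $-\gamma\varepsilon\Delta B\ge\|g\|_\infty+1$ in the strip. Also $\partial_nB=0$.

By the preceding bounds, eventually $u^+<B$ on $\{\psi=s_*\pm s_0\}$. In the strip, $B\ge1$ wherever $\chi=1$, so $\lambda^+\ge0$ on $\{u^+>B\}$. Testing with $(u^+-B)_+$, restricted to the strip, gives $u^+\le B$ there.

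Therefore $u^+\le1$ on $\{\psi\le s_*\}$, that is, $\{u^+>1\}\subset Z_+$. The lower obstacle is treated in the same way. ∎

**Lemma 9.** *Let $c_j\to0$, $f_j\to f$ in $L^2$, and $u_j\to u^*$ in $H\cap C(\bar\Omega)$. Suppose there are functions $\lambda_j\rightharpoonup\lambda^*$ in $L^2$ that vanish on $\{|u_j|\le1\}$. Then $u_j$ is eventually admissible for $c_j$, and its successor for the datum $f_j$ satisfies $|x_j^+-x^*|_1\to0$.*

*Proof.* Uniform convergence gives $\{\pm u_j>1\}\subset Z_\pm$ for large $j$. For $y_j$ as in (11), we have $|(\lambda_j,\theta|y_j|)|\le C\sqrt{c_j}$. Hence $\lambda^*y=0$, and $D(\chi(u_j),c_j)\to0$ by Lemma 6.

Let $\tilde u_j$ be the truncation of $u_j$ to $[-1,1]$. It tends to $u^*$ in $H$ and equals $\theta$ on $\{|u_j|>1\}$. By (2) and (18), the pair $(u_j^+-\tilde u_j,\omega_j^+-\omega^*)$ solves (12) with $s\to0$ and
$$h=\lambda^*+\ell_{f_j}-\ell_f+b(u^*-\tilde u_j,\cdot).$$
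Since $R_*\lambda^*=0$, we have $\|Rh\|\to0$. Now apply (13). ∎

### 6.4. The convergence result

**Theorem 10.** *Let $\gamma,\varepsilon,\tau>0$ be arbitrary, and let $f\in\mathcal D$ be regular, as almost every datum is. Then (1) has a finite number $N\ge1$ of solutions. There are $\delta,C>0$ and $c_0\in(0,\varepsilon)$ such that the following holds for all $0<c\le c_0$ and all $f'$ with $\|f'-f\|\le\delta$.*

*(i) The equation $F_c(\cdot\,;f')=0$ has exactly $N$ solutions. They converge in $H\times H$ to the solutions of (1) as $c\to0$ and $f'\to f$.*

*(ii) Let $(u^0,w^0)\in H\times H$ satisfy*
$$\|F_{c'}(u^0,w^0;f')\|_{L^2\times L^2}\le\delta\qquad\text{for some }c'\in[c,c_0].\tag{20}$$
*Then the undamped iteration (8) for $F_c(\cdot\,;f')$ is well defined and satisfies $\|G_c(u^k)^{-1}\|\le C$ for all $k$. It converges Q-superlinearly in $H\times H$ to one of these solutions.*

*Proof.* *Step 1: convergence near one solution $x^*$.* Suppose that $u^0$ is admissible, and that $c$ and
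$$\beta=|x^1-x^*|_1+\|f'-f\|$$
are small. Write $\chi_k=\chi(u^k)$, and assume inductively that $u^0,\dots,u^k$ are admissible.

For $k\ge1$, the difference $x^k-x^{k+1}$ solves (12) with $\chi=\chi_k$, $s=0$ and
$$h=c^{-1}(\chi_k-\chi_{k-1})(u^k-\theta).$$
We have $\theta u^k>1$ where $\chi_k=1$, and $\theta u^k\le1$ elsewhere. Hence $\theta h=|h|$, and Lemma 7 gives
$$|x^k-x^{k+1}|_1\le C\big(L(x^k)-L(x^{k+1})\big).\tag{21}$$
In particular, $L$ decreases along $x^1,\dots,x^{k+1}$.

Next, $x^{k+1}-x^*$ is the sum of two solutions of (12) with $\chi=\chi_k$. The first has $s=0$ and
$$h=\lambda^*+c^{-1}\chi_k(\theta-u^*),$$
which again satisfies $\theta h=|h|$. The second accounts for $f'-f$ and has size $O(\|f'-f\|)$ by (13). Lemma 7 and (21) yield
$$|x^{k+1}-x^*|_1\le CL(x^{k+1}-x^*)+C\|f'-f\|\le CL(x^1-x^*)+C\|f'-f\|\le C\beta.\tag{22}$$
The constants are independent of $k$ and $c$. For small $\beta$, Lemma 8 shows that $u^{k+1}$ is admissible, which closes the induction.

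By (22), $L(x^k)$ is bounded below. Hence (21) implies that $x^k$ converges in $L^1\times\mathbb R$. For fixed $c$, estimate (13) bounds $u^k$ in $H$, so $u^k$ converges in $L^2$ to some $u_c$.

The penalty term in (18) equals $\lambda_c(u^k)+c^{-1}\chi_k(u^{k+1}-u^k)$ and tends to $\lambda_c(u_c)$ in $L^2$. Thus the iterates converge in $H\times H$ to a solution $x_c$ with $|x_c-x^*|_1\le C\beta$. The inverses $G_c(u^k)^{-1}$ are bounded by (13), so the convergence is Q-superlinear by (9).

*Step 2: local existence and uniqueness.* Apply Lemma 9 with $u_j=(1+1/j)u^*$ and $\lambda_j=\lambda^*$. Together with Step 1, it provides regularized solutions converging to $x^*$ along any sequences $c_j\to0$ and $f_j\to f$.

For given $c$ and $f'$, at most one solution is admissible. Indeed, if $x$ and $x'$ are two such solutions, then $x-x'$ solves (12) with $\chi=\chi(u)$, $s=0$ and
$$h=c^{-1}(\chi(u')-\chi(u))(u'-\theta),\qquad\theta h=|h|.$$
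Therefore $|x-x'|_1\le CL(x-x')$. Exchanging $x$ and $x'$ and adding gives $x=x'$.

By Lemmas 2 and 9, regularized solutions that converge to $x^*$ are eventually admissible. Hence two sequences of solutions for the same $c_j\to0$ and $f_j\to f$, both converging to $x^*$, eventually coincide.

*Step 3: proof of (i).* Lemma 2, applied to minimizers of $J_c$, shows that (1) has a solution. Each solution of (1) is a limit of regularized solutions by Step 2. A diagonal argument with Lemma 2 therefore shows that the solution set is compact.

Suppose that solutions $x_j^*\ne x^*$ converge to $x^*$. For sufficiently small $c_j\to0$, the regularized solutions near $x_j^*$ and near $x^*$ are distinct. Both sequences converge to $x^*$, contrary to Step 2. Thus the solution set is finite, and (i) follows from Step 2 and Lemma 2.

*Step 4: proof of (ii).* Let $C$ be the largest bound for the inverses over the $N$ solutions. If no $\delta$ and $c_0$ work, there are counterexamples $(u_j,w_j)$ with $c_j\le c_j'\to0$, $f_j\to f$ and
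$$F_{c_j'}(u_j,w_j;f_j)\to0\quad\text{in }L^2\times L^2.$$
By Lemma 2, a subsequence converges to a solution $x^*$ of (1). Lemma 9 applies with $\lambda_j=\lambda_{c_j'}(u_j)$. For large $j$ the hypotheses of Step 1 hold, a contradiction. ∎

Condition (20) covers the continuation strategy of [5, 10]. Once the problem has been solved approximately for some $c'\le c_0$, the penalty parameter can be reduced by any factor without losing convergence. A suitable starting point can also be reached from an arbitrary guess.

**Corollary 11.** *In the setting of Theorem 10, start from any $u^0\in H$ and solve successively the linear systems consisting of $F^{(1)}_{c_0}(u^{k+1},w^{k+1};f')=0$ and*
$$\gamma\varepsilon(\nabla u^{k+1},\nabla v)+c_0^{-1}(u^{k+1}-u^k,v)=(w^{k+1}+\tfrac1\varepsilon u^k-\lambda_{c_0}(u^k),v)\qquad\forall v\in H.$$
*After finitely many steps, every iterate is a starting point from which (8) converges superlinearly for all $c\le c_0$.*

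*Proof.* The explicitly treated potential has second derivative at most $1/c_0$, and the remaining part of $J_{c_0}$ is convex. Hence, for $k\ge1$,
$$J_{c_0}(u^{k+1})\le J_{c_0}(u^k)-\frac1{2c_0}\|u^{k+1}-u^k\|^2.$$
Since $J_{c_0}$ is bounded below, $\|u^{k+1}-u^k\|\to0$. The $L^2$-residual for $c_0$ is at most a constant times this quantity. Thus (20) eventually holds with $c'=c_0$. ∎

**Remark 3.** The residual is used in (20) because a small $H^1$ distance does not keep the iterates close uniformly in $c$. The truncation of $u_c$ to $[-1,1]$ approaches $u_c$ as $c\to0$, but its active set is empty. Its successor, if defined, solves the unconstrained problem.

**Remark 4.** Theorem 10 concerns one time step. It extends to any finite number of steps if an independent, arbitrarily small random perturbation is added to the datum at each step. By induction, (1) then almost surely has finitely many trajectories, all with regular data. The regularized trajectories approach these by Lemma 2, and Theorem 10 is uniform for nearby data. Theorem 5 needs no such repeated perturbation.

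## 7. Other available results

The function space results [5, 10] rely on convexity of the time step and give local superlinear convergence for fixed $c$. Ulbrich [19] obtains convergence orders for SSN methods by assuming quantitative strict complementarity. In Theorem 5, both transversality and invertibility are proved, for almost every initial state and along all trajectories.

After discretization in space, Blank, Butz and Garcke [3] prove local convergence of a primal-dual active set method. Gräser and Kornhuber [9] give a globally convergent Schur-Newton method for convex problems, which solves an obstacle problem in each iteration.

Beyond the convexity threshold, Cheng, Li, Promislow and Wetton [6] study backward Euler for smooth potentials and slowly moving interfaces. Their rigorous large-step result concerns radial solutions of the Allen-Cahn equation.

Monotone convergence of the undamped method is classical for M-matrices and their small perturbations [11], and for regularized obstacle problems with a maximum principle [12]. The use of a linear merit function comes from [11]. The functional in Lemma 7 is also a local analogue of the $n$-step vectors of Pang and Chandrasekaran [15]; see [7]. Here the perturbation $K$ is not small, and $b$ may be indefinite. Limits of linearized penalty equations for the obstacle problem are studied in [1, 17], and $L^2$ bounds for penalty multipliers of the kind used in Lemma 2 go back to [2].

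Papadopoulos and Hintermüller [16] show that active set iteration counts for obstacle problems grow under mesh refinement. This is compatible with Theorem 10, which controls the region of convergence and not the number of steps.

## 8. Conclusions

For generic data, the restriction $\tau<4\gamma\varepsilon^3$ is not needed for convergence of the semi-smooth Newton method. At a fixed penalty parameter $c<\varepsilon$, almost every initial state leads to local quadratic convergence at every time step. For almost every datum of a single step, the undamped method converges under a residual condition that is uniform as $c\to0$. Both results are in function space. Explicit values of the thresholds and a finite element counterpart remain open.

## References

[1] A. Alphonse, G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.

[2] H. Brezis, G. Stampacchia, Sur la régularité de la solution d'inéquations elliptiques, Bull. Soc. Math. France 96 (1968).

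[3] L. Blank, M. Butz, H. Garcke, Solving the Cahn-Hilliard variational inequality with a semi-smooth Newton method, ESAIM Control Optim. Calc. Var. 17 (2011) 931–954.

[4] J. F. Blowey, C. M. Elliott, The Cahn-Hilliard gradient theory for phase separation with non-smooth free energy, Part I, European J. Appl. Math. 2 (1991).

[5] J. Bosch, M. Stoll, P. Benner, Fast solution of Cahn-Hilliard variational inequalities using implicit time discretization and finite elements, J. Comput. Phys. 262 (2014) 38–57.

[6] X. Cheng, D. Li, K. Promislow, B. Wetton, Asymptotic behaviour of time stepping methods for phase field models, arXiv:1905.02299.

[7] R. W. Cottle, J.-S. Pang, R. E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[8] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[9] C. Gräser, R. Kornhuber, Nonsmooth Newton methods for set-valued saddle point problems, SIAM J. Numer. Anal. 47 (2009).

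[10] M. Hintermüller, M. Hinze, M. H. Tber, An adaptive finite-element Moreau-Yosida-based solver for a non-smooth Cahn-Hilliard problem, Optim. Methods Softw. 26 (2011).

[11] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2003).

[12] K. Ito, K. Kunisch, Semi-smooth Newton methods for variational inequalities of the first kind, M2AN Math. Model. Numer. Anal. 37 (2003).

[13] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976).

[14] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969).

[15] J.-S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, Math. Programming Stud. 25 (1985).

[16] I. P. A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.

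[17] A.-T. Rauls, G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, Set-Valued Var. Anal. 28 (2020).

[18] S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965).

[19] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003).

[20] K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976).
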